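\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{{\LARGE \textbf{A Least-Squares Proof of the Worst-Case Optimality of
Affine Moment Closure on Finite State Spaces}}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The moment equations of a stochastic reaction network are usually closed by
estimating the higher moments from the lower ones. Naghnaeian and Del Vecchio
showed that an affine estimate is as good as any nonlinear one, provided that
the molecule counts are bounded and the error is measured in the $l_{\infty}$
norm, in the worst case over all distributions. Their proof uses linear
programming duality, and the classical route to such results uses the
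Hahn--Banach theorem. In this paper, we give a short proof that needs neither.
We minimize the sum of the squared amounts by which an affine estimate misses
the best conceivable tolerance. Setting the derivative to zero shows that the
misses on the two sides have the same mass and the same lower moments, and
this forces both to vanish. The proof covers any number of species and any
order of closure, and it also yields the known formulas for the optimal error.
\end{abstract}

\section{Introduction}

When a biochemical network contains few molecules, their counts are modeled as
a Markov process, whose distribution obeys the Chemical Master Equation (CME)
\cite{gillespie}. The CME has one unknown for each state, so it is common to
follow only the moments up to some order $n$. Their derivatives generally
involve moments of higher order \cite{sotiropoulos}. A Moment Closure Function
(MCF) estimates these missing moments from the first $n$.

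Many MCFs come from a postulated family of distributions, such as the normal
\cite{whittle} or the log-normal \cite{lognormal}, and others from matching
derivatives \cite{derivative}. Naghnaeian and Del Vecchio \cite{ND} instead
judge an MCF by its largest $l_{\infty}$ error over all distributions on a
finite state space. Their main theorem \cite[Theorem 8]{ND} is that affine
MCFs are optimal for this criterion. They compute the nonlinear optimum in
null-space coordinates, compute the affine optimum by strong duality for a
Linear Program (LP), and compare the two by splitting a dual solution into its
positive and negative parts.

The theorem also follows from older work on optimal recovery. Smolyak showed,
by a separation argument, that linear methods are optimal for recovering a
linear functional from linear data on a symmetric convex set; see
\cite{bakhvalov}. Sukharev \cite{sukharev} obtained optimal affine methods
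without symmetry, and his result, applied to one higher moment at a time,
gives the theorem of \cite{ND}. Foucart has reproved Sukharev's result
\cite{foucart1} and extended it through a variant of the Hahn--Banach theorem
\cite{foucart2}. In statistics, the same fact appears as the duality between
moment matching and best polynomial approximation; for an interval, see
\cite[Appendix E]{wuyang}.

In this paper, we prove the theorem of \cite{ND} by differentiating one sum of
squares. The only facts used from analysis are that a continuous function
attains its extrema on a compact set, and that derivatives vanish at an
unconstrained minimum.

The ingredients have a history. Minimizing the squared violations of linear
inequalities was studied by Han \cite{han}. Contesse, Hiriart-Urruty, and
Penot \cite{contesse} use it to prove Gordan's theorem of the alternative, and
theirs is the method closest to ours; Dax \cite{dax} gives a related proof of
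Farkas' lemma. Our objective is known in regression as the squared
$\varepsilon$-insensitive loss \cite{vapnik}. The lower bound from two
distributions with equal moments is standard and is also used in \cite{ND}.
Our contribution is the direct proof obtained by taking this lower bound as
the tolerance. The normal equations then produce the two distributions
themselves, so no intermediate duality theorem has to be stated or proved. The
Appendix contains the argument in full.

\section{Preliminaries}

For a vector $x$, we write $\|x\|=\max_i|x_i|$ and
$\|x\|_{l_1}=\sum_i|x_i|$. For a matrix, $\|\cdot\|$ is the induced
$l_{\infty}$ norm. The column of ones is $\mathbf{1}$, and
\begin{equation*}
\mathbb{P}=\{P\in\mathbb{R}^p : P\geq 0,\ \mathbf{1}^TP=1\}
\end{equation*}
is the set of probability vectors. We put $t_+=\max\{t,0\}$, entrywise for
vectors. The function $(t_+)^2$ is differentiable on all of $\mathbb{R}$, with
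derivative $2t_+$.

Let $S(t)\in\mathbb{Z}_{\geq0}^q$ list the counts of $q$ species. Reaction $j$
moves the state from $x$ to $x+\gamma_j$ at rate $a_j(t,x)$. We work in the
setting of \cite{ND}.

\begin{assumption}
\label{as:finite}
The counts are bounded, so that $S$ stays in a finite box. Its points are
numbered $s=1,\dots,p$.
\end{assumption}

\begin{assumption}
\label{as:poly}
For some $l\geq2$, each rate is a polynomial in $x$ of degree at most $l$.
\end{assumption}

\section{Basic Setup}

Let $P(t)\in\mathbb{P}$ be the distribution of $S(t)$, and fix $n\geq1$. Form
$V\in\mathbb{R}^{d\times p}$ with one row for each monomial of degree
$1,\dots,n$, listing its values at the $p$ states. Form
$H\in\mathbb{R}^{m\times p}$ in the same way from the monomials of degree
$n+1,\dots,n+l-1$. Thus $E=VP$ holds the lower moments and $HP$ the higher
ones. In \cite{ND}, these matrices are $V_n$ and $H_n$ (or $H_n^l$ when
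$l>2$).

For a monomial $\psi$, the CME gives
\begin{equation*}
\frac{d}{dt}\mathbb{E}[\psi(S)]
=\sum_j\mathbb{E}\bigl[a_j(t,S)\bigl(\psi(S+\gamma_j)-\psi(S)\bigr)\bigr].
\end{equation*}
If $\psi$ has degree at most $n$, the polynomials on the right have degree at
most $n+l-1$. Hence
\begin{equation}
\dot E=A(t)E+b(t)HP+g(t)  \label{eq:moments}
\end{equation}
for suitable $A$, $b$, and $g$. An MCF is any function
$\phi:\mathbb{R}^d\to\mathbb{R}^m$, with no regularity required. It closes
(\ref{eq:moments}) when $\phi(E)$ is put in place of $HP$.

\section{Worst-Case Moment Closure}

The optimal errors over all MCFs and over affine MCFs are
\begin{align*}
\rho_{NL}^o&=\inf_{\phi}\sup_{P\in\mathbb{P}}\|HP-\phi(VP)\|,\\
\rho_{affine}^o&=\inf_{K,K_0}\sup_{P\in\mathbb{P}}\|HP-KVP-K_0\|,
\end{align*}
where $K\in\mathbb{R}^{m\times d}$ and $K_0\in\mathbb{R}^m$. No MCF can tell
apart two distributions with the same lower moments. The size of this
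ambiguity is
\begin{equation}
\delta=\frac12\max_{\substack{P,Q\in\mathbb{P}\\ VP=VQ}}\|HP-HQ\|,
\label{eq:delta}
\end{equation}
a maximum over a nonempty compact set.

\subsection{Optimality of Affine Moment Closure Functions}

The following statement contains \cite[Theorem 8]{ND}, including the case
$l>2$ of \cite[Remark 5]{ND}. It places no condition on the entries or the
ranks of the matrices.

\begin{theorem}
\label{thm:main}
For all $V\in\mathbb{R}^{d\times p}$ and $H\in\mathbb{R}^{m\times p}$,
\begin{equation*}
\rho_{NL}^o=\rho_{affine}^o=\delta,
\end{equation*}
and an affine MCF attains this value.
\end{theorem}

\begin{remark}
The shortest earlier route that we know quotes the Hahn--Banach theorem or LP
duality to obtain a dual vector, and then splits that vector into two
distributions. The quoted result carries the difficulty. Indeed, Theorem
\ref{thm:main} itself contains the separation theorem for polytopes. To see
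this, let the columns of $V$ be the points of two nonempty finite sets with
disjoint convex hulls, and let $H$ be the row that labels them $+1$ and $-1$.
Then $\delta<1$, since a pair with $HP=1$, $HQ=-1$, and $VP=VQ$ would give a
point of both hulls. An optimal affine function is therefore positive on one
set and negative on the other.

In our proof, one differentiation takes the place of the quoted result and of
the splitting. The proof also avoids the delicate step in least-squares proofs
for general systems of inequalities \cite{contesse}, \cite{dax}, which is the
existence of a minimizer. Here every residual is penalized on both sides, so
existence is immediate.
\end{remark}

In \cite{ND}, the main theorem is deduced from formulas for the two optimal
errors. We do not need these formulas, and they follow from it.

\begin{corollary}
\label{cor:formulas}
Let $h_1,\dots,h_m$ be the rows of $H$. The common value in Theorem
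\ref{thm:main} equals each of
\begin{gather}
\frac12\max_i\max_{E\in V\mathbb{P}}
\Bigl[\max_{\substack{P\in\mathbb{P}\\ VP=E}}h_iP
-\min_{\substack{P\in\mathbb{P}\\ VP=E}}h_iP\Bigr],  \label{eq:fiber}\\
\min_{K,K_0}\max_{i,s}\bigl|(H-KV-K_0\mathbf{1}^T)_{is}\bigr|,
\label{eq:primal}\\
\max_i\max\{h_if : Vf=0,\ \mathbf{1}^Tf=0,\ \|f\|_{l_1}\leq1\}.
\label{eq:dual}
\end{gather}
The minimizers in (\ref{eq:primal}) are exactly the optimal affine MCFs.
\end{corollary}

Formula (\ref{eq:fiber}) is \cite[Theorem 6]{ND} written without null-space
coordinates. Formulas (\ref{eq:primal}) and (\ref{eq:dual}) are the LP and the
dual expression of \cite[Theorem 7]{ND}.

\subsection{Error of the Closed System}

For completeness, we recall how the closure error enters the dynamics. This is
the calculation behind \cite[Theorem 9]{ND}, and we claim no simplification of
it. Suppose that the coefficients in (\ref{eq:moments}) are locally
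integrable. Take an optimal pair $(K,K_0)$, and let
\begin{equation*}
\dot\nu=A\nu+b(K\nu+K_0)+g,\qquad \nu(0)=E(0).
\end{equation*}
The error $e=E-\nu$ starts at zero and satisfies
\begin{equation*}
\dot e=(A+bK)e+b\,(HP-KVP-K_0).
\end{equation*}
Let $\Phi$ be the transition matrix of $A+bK$, and let the matrix $c_i$ select
the moments of order $i$. Variation of constants and Theorem \ref{thm:main}
give
\begin{equation*}
\|c_ie(t)\|\leq\delta\int_0^t\|c_i\Phi(t,\tau)b(\tau)\|\,d\tau .
\end{equation*}

\section{Conclusion}

We gave an elementary proof that, on a finite state space, affine MCFs achieve
the least worst-case $l_{\infty}$ error. If the least-squares fit failed to
meet the tolerance $\delta$, its own violations would form two distributions
more ambiguous than (\ref{eq:delta}) allows. The formulas for the optimal
error, on which the original proof was built, become consequences.

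\section*{APPENDIX}

\subsection*{Proof of Theorem \protect\ref{thm:main}}

If $VP=VQ$, an MCF returns the same estimate for $P$ and $Q$, so it errs by at
least $\frac12\|HP-HQ\|$ on one of them. Hence
$\delta\leq\rho_{NL}^o\leq\rho_{affine}^o$.

It now suffices to find, for each row $h$ of $H$, a row vector $k$ and a
scalar $k_0$ such that all entries of
\begin{equation*}
r=h-kV-k_0\mathbf{1}^T
\end{equation*}
lie in $[-\delta,\delta]$. For then $|hP-kVP-k_0|=|rP|\leq\delta$ for every
$P\in\mathbb{P}$, and stacking the rows gives an affine MCF with error at most
$\delta$.

Record the violations in two column vectors $u,w\geq0$,
\begin{equation*}
u_s=(r_s-\delta)_+,\qquad w_s=(-r_s-\delta)_+,
\end{equation*}
and choose $(k,k_0)$ to minimize $F=\sum_s(u_s^2+w_s^2)$. A minimizer exists
because $r$ ranges over an affine subspace of $\mathbb{R}^p$, and $F$ is
continuous in $r$ and tends to infinity with $\|r\|$. Since
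$\partial F/\partial r_s=2(u_s-w_s)$, the vanishing of the derivatives in $k$
and $k_0$ reads
\begin{equation*}
Vu=Vw,\qquad \mathbf{1}^Tu=\mathbf{1}^Tw=:z .
\end{equation*}

Suppose that $z>0$. Then $P=u/z$ and $Q=w/z$ are probability vectors with
$VP=VQ$. The first is supported where $r_s>\delta$, and the second where
$r_s<-\delta$. Therefore
\begin{equation*}
hP-hQ=rP-rQ>2\delta,
\end{equation*}
contrary to (\ref{eq:delta}). So $z=0$, hence $u=w=0$, and all entries of $r$
lie in $[-\delta,\delta]$. \hfill$\blacksquare$

\subsection*{Proof of Corollary \protect\ref{cor:formulas}}

Grouping the pairs in (\ref{eq:delta}) by the common value $E=VP=VQ$ gives
(\ref{eq:fiber}).

For any matrix $R$ with $p$ columns, $RP$ is a weighted average of the
columns, and each column arises from a point mass. Thus
$\sup_{P\in\mathbb{P}}\|RP\|=\max_{i,s}|R_{is}|$. Taking
$R=H-KV-K_0\mathbf{1}^T$ shows that the objective in (\ref{eq:primal}) is the
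worst-case error of $(K,K_0)$.

Finally, the vectors allowed in (\ref{eq:dual}) are exactly those of the form
$f=(P-Q)/2$ with $P,Q\in\mathbb{P}$ and $VP=VQ$. Each such vector clearly
satisfies the constraints. Conversely, if $f$ satisfies them, then $f_+$ and
$(-f)_+$ both have mass $\|f\|_{l_1}/2$. For any $P_0\in\mathbb{P}$ we may
therefore take
\begin{align*}
P&=2f_++(1-\|f\|_{l_1})P_0,\\
Q&=2(-f)_++(1-\|f\|_{l_1})P_0 .
\end{align*}
As the constraints are unchanged under $f\mapsto-f$, the value of
(\ref{eq:dual}) is $\delta$. \hfill$\blacksquare$

\end{document}
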